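\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{\LARGE \bf Sign Consensus in Undirected Signed Networks: A Graph Criterion for Time-Varying Stubbornness and $\exists\R$-Completeness for Constant Stubbornness}
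\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which sides the agents of a connected, undirected, signed network can be made to take, when the only design parameter is the weight that each agent gives to its own opinion.

For time-varying weights of unrestricted size and sign patterns without abstainers, we give a necessary and sufficient condition that depends only on the signed graph. Either the edges that agree with the pattern connect all the agents, or the network is structurally unbalanced, is not a cycle, and its set of agreeing edges is neither empty nor a single bridge. Periodic weights then suffice.

For constant weights, the problem is a linear program when two clusters oppose each other and a third abstains. When the third cluster must join a prescribed side, it is complete for the existential theory of the reals, and every open semialgebraic cone of positive vectors occurs as the set of attainable opinions of a group of agents. The same completeness holds for $k$-partite consensus with nonzero decisions in fixed ratios, when $k$ is part of the input.
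\end{abstract}

\section{Introduction}

In a structurally balanced network the agents form two hostile camps, and Altafini's protocol drives the camps to opposite opinions \cite{Altafini}. The outcome can be read from the signs of the edges. Clustering balance \cite{Davis} allows three or more camps, and on such networks the same protocol drives every opinion to zero.

De Pasquale and Valcher \cite{DV1,DV2} proposed to recover a meaningful outcome by tuning only the \emph{stubbornness} of the agents, that is, the diagonal of the system matrix. They studied \emph{$k$-partite consensus}, in which the members of each cluster agree on a value. In \cite{DV2} they also introduced \emph{sign consensus} for three clusters, in which one cluster is in favour, one is against and one abstains. Their conditions are sufficient, and they rely on a ``close friendship'' hypothesis. They left open how far the constraints on the graph can be weakened, and what happens with more clusters. Behind both questions lies a basic one: \emph{which collective decisions can stubbornness alone produce on a given network?}

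Related work mostly tests a given diagonal. Agreement in sign has been derived from eventual positivity \cite{AltafiniLini}, a tool that also applies to time-varying signed Laplacians \cite{Fontan}. Effective resistances decide whether a signed Laplacian is semidefinite \cite{Zelazo}, and they have recently been used to predict polarization along a prescribed bipartition \cite{Thota}. Shao and Pan \cite{Shao} design constant self-loops that stabilize a signed network. To our knowledge, the attainable sign patterns have not been characterized.

We answer the basic question in two settings, for connected undirected networks.

\emph{Time-varying stubbornness.} Theorem~\ref{thm:tv} gives a necessary and sufficient graph condition, for every signed network and every pattern without abstainers. The dynamics remains linear, and the signs are correct at \emph{all} large times. In particular, consider a clustering balanced network with at least three clusters and at least two friendly ties, which is not a cycle. Whatever its weights, every assignment of sides to the clusters can be obtained, including unanimity. The schedules are designed centrally and use short, strong pulses.

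\emph{Constant stubbornness.} Proposition~\ref{prop:abs} solves the sign consensus problem of \cite{DV2} exactly, with no close friendship hypothesis. Theorem~\ref{thm:univ} shows that the next case, one cluster against the other two, is as hard as solving arbitrary polynomial inequalities over the reals. This holds even with weights $\pm1$ and close friendship. Theorem~\ref{thm:kpart} proves the same hardness for $k$-partite consensus with nonzero decisions in fixed ratios, integer weights and unbounded $k$. Hence these two problems have no efficiently checkable necessary and sufficient condition, unless $\mathrm{P}=\mathrm{NP}$.

Several ingredients are classical. Isolating one matrix entry by diagonal scaling is a standard device of bilinear control \cite{JK}. The obstruction for balanced networks is an invariant orthant \cite{Sachkov}, and the one for cycles comes from the theory of cyclic feedback systems \cite{MPS,Weiss}. The game of Section~\ref{sec:tv} resembles the antivoter model, where bipartite graphs and cycles are also exceptional \cite{DW}. Theorem~\ref{thm:univ} is a universality statement in the spirit of Mn\"ev \cite{Mnev}.

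Section~\ref{sec:ps} states the problem. Section~\ref{sec:tv} treats time-varying stubbornness and Section~\ref{sec:const} treats constant stubbornness.

\smallskip
{\bf Preliminaries}.
The vector of ones is $\one$, and $\sgn$ acts entrywise. We write $P\succ0$ ($P\succeq0$) if the symmetric matrix $P$ is positive (semi)definite. A signed graph is \emph{structurally balanced} if every cycle has an even number of negative edges. Equivalently, reversing the signs of some coordinates makes its adjacency matrix nonnegative. A \emph{bridge} is an edge whose removal disconnects the graph. A \emph{cone} is a set closed under multiplication by positive scalars; it need not be convex.

The class $\exists\R$ consists of the problems that reduce in polynomial time to the real solvability of polynomial equations and inequalities with integer coefficients. It contains NP. Solvability of a system of \emph{strict} polynomial inequalities is $\exists\R$-complete \cite{SS}.

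For a symmetric matrix $\A=[a_{ij}]\in\R^{N\times N}$ with zero diagonal, and a vector $\bv$ with no zero entries, put
\[
\M_{\bv}:=\operatorname{diag}\{[\A\bv]_i/v_i\}-\A .
\]
This is the only matrix $\D-\A$, with $\D$ diagonal, that annihilates $\bv$. We will use the following standard facts.

\begin{lemma}\label{lem:form}
i) If $x_i=v_iy_i$ for all $i$, then
\begin{equation}\label{eq:form}
\bx^\top\M_{\bv}\bx=\sum_{i<j}a_{ij}v_iv_j(y_i-y_j)^2 .
\end{equation}
ii) $\M_{\bv}\succeq0$ with kernel spanned by $\bv$ if and only if one (equivalently, every) principal submatrix of order $N-1$ is positive definite.
\end{lemma}

\begin{proof}
Part i) follows by expanding the squares. For ii), fix $i$ and write any vector as a multiple of $\bv$ plus a vector with zero $i$th entry.
\end{proof}

\section{Sign consensus: Problem statement}\label{sec:ps}

The opinions of $N\ge2$ agents evolve according to
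\begin{equation}\label{eq:sys}
\dot\bx(t)=-\big(\D(t)-\A\big)\bx(t).
\end{equation}
The adjacency matrix $\A$ is given. The stubbornness matrix $\D(t)=\operatorname{diag}\{d_i(t)\}$ is real and piecewise continuous, and it is chosen independently of $\bx(0)$.

\smallskip
{\bf Assumption 1.} [Symmetry and connectedness] $\A$ is symmetric with zero diagonal, and its signed graph $\G$, on the vertex set $\V=\{1,\dots,N\}$, is connected.
\smallskip

This assumption holds throughout. We call $\G$ \emph{clustering balanced with $k$ clusters} if $\V$ is partitioned into $\V_1,\dots,\V_k$, with positive edges (friends) only inside clusters and negative edges (enemies) only between them, and no such partition has fewer parts. For $k\ge3$ such a graph is not structurally balanced.

\begin{definition}[Sign consensus]\label{def:sc}
Let $\bs\in\{-1,1\}^N$. System \eqref{eq:sys} reaches \emph{sign consensus with pattern $\bs$} if, for almost every $\bx(0)$, either $\sgn\bx(t)=\bs$ for all large $t$, or $\sgn\bx(t)=-\bs$ for all large $t$.
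\end{definition}

An edge $(i,j)$ is \emph{concordant} with $\bs$ if $a_{ij}s_is_j>0$, and \emph{discordant} otherwise. Thus concordant edges join friends on the same side or enemies on opposite sides. On any cycle, the numbers of discordant edges and of negative edges have the same parity.

\begin{definition}[Attainable profile]
A vector $\bv\neq0$ is \emph{attainable} if there is a constant diagonal $\D$ such that $\D-\A\succeq0$ with kernel spanned by $\bv$.
\end{definition}

With this $\D$, almost every solution converges to a nonzero multiple of $\bv$. The designs of \cite{DV2} produce attainable profiles. These are constant on each cluster for tripartite consensus, and have signs $(+,0,-)$ on the three clusters for sign consensus with abstention.

\begin{lemma}\label{lem:const}
A constant $\D$ giving sign consensus with pattern $\bs\in\{-1,1\}^N$ exists if and only if some $\bv$ with $\sgn\bv=\bs$ is attainable.
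\end{lemma}

\begin{proof}
Sufficiency is clear. For necessity, adding a multiple of the identity to $\D$ changes no signs, so we may assume that $\D-\A\succeq0$ has a kernel $E\ne\{0\}$.

Suppose that coordinate $i$ vanishes on $E$, and let $j$ be a coordinate that does not. Reversing the component of $\bx(0)$ in $E$ preserves $x_i(t)$ and, for almost every $\bx(0)$, reverses the eventual sign of $x_j(t)$. This contradicts sign consensus.

Hence almost every vector of $E$ has no zero entries, and its pattern must be $\pm\bs$. So no two coordinates are linearly independent on $E$, and $\dim E=1$.
\end{proof}

\section{Time-varying stubbornness: Problem solution}\label{sec:tv}

Fix $\bs\in\{-1,1\}^N$. A continuous, piecewise $C^1$ path $\bv(t)$ with $\sgn\bv(t)=\bs$ solves \eqref{eq:sys} exactly when
\begin{equation}\label{eq:d}
d_i=\big([\A\bv]_i-\dot v_i\big)/v_i .
\end{equation}
For any solution $\bx$, the ratios $y_i=x_i/v_i$ then satisfy
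\begin{equation}\label{eq:y}
\dot y_i=\sum_{j}g_{ij}(y_j-y_i),\qquad g_{ij}:=a_{ij}v_j/v_i .
\end{equation}
The coefficient $g_{ij}$ is positive on concordant edges and negative on discordant ones. We want to choose $\bv(t)$ so that \eqref{eq:y} reaches ordinary consensus.

This leads to a game on vectors $\by\in\R^N$. A \emph{move} selects an edge $(i,j)$ and replaces $y_i$ by $y_j+\theta(y_i-y_j)$, where $\theta\in[0,1]$ if the edge is concordant and $\theta\ge1$ if it is discordant. Across a concordant edge, $i$ approaches $j$, and it \emph{copies} $j$ if $\theta=0$. Across a discordant edge with $y_i\ne y_j$, vertex $j$ \emph{pushes} $i$ away as far as we like. Each move is a linear map that fixes $\one$.

\begin{lemma}\label{lem:pulse}
Let $\sgn\bv^\circ=\bs$. Every move can be approximated arbitrarily well by the transition matrix of \eqref{eq:y} along a path of arbitrarily short duration, which starts and ends at $\bv^\circ$ and keeps the pattern $\bs$.
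\end{lemma}

\begin{proof}
Let $R$ be large. In time $R^{-3}$, multiply $v_j$ by $R$ and divide $v_i$ by $R$, monotonically. Wait for a time $\tau R^{-2}$, and return in time $R^{-3}$. While we wait, $g_{ij}=g^\circ_{ij}R^2$, with $g^\circ_{ij}=a_{ij}v^\circ_j/v^\circ_i$, and all other coefficients are $O(R)$. During the two transitions all coefficients are $O(R^2)$. As $R\to\infty$, the transition matrix therefore tends to the move with $\theta=\exp(-g^\circ_{ij}\tau)$. Varying $\tau\ge0$ gives every admissible $\theta>0$, and $\theta=0$ is a limit of these.
\end{proof}

The following condition will turn out to be exact.

\smallskip
{\bf Condition (C).} At least one of the following holds:
\begin{itemize}
\item[a)] the concordant edges form a connected subgraph containing all the vertices;
\item[b)] $\G$ is not structurally balanced, it is not a cycle, and its set of concordant edges is neither empty nor a single bridge.
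\end{itemize}

\begin{lemma}\label{lem:game}
Under Condition (C), every $\by\in\R^N$ can be turned into a multiple of $\one$ by finitely many moves.
\end{lemma}

\begin{proof}
Under a), copy the value of one vertex along a concordant spanning tree. Now assume b) and let $\by$ be nonconstant. We will reach $\by=0$.

Let $C$ be a shortest cycle with an odd number of discordant edges. It has no chord, since a chord would give a shorter such cycle. As $\G$ is not a cycle, some vertex lies outside $C$. We may assume that $\by$ is nonconstant on $C$. Otherwise, take a vertex nearest to $C$ with a different value, and perturb in turn the vertices of a shortest path from it to $C$.

\smallskip
{\bf (A) Three tools.}

\emph{Driving a path.} Let $i_0,\dots,i_l$ be a path, with target values for $i_1,\dots,i_l$. There is a bound $K$, depending only on the current and target values of $i_1,\dots,i_l$, with the following property. The targets can be installed provided that $i_0$ can be brought on demand above $K$ or below $-K$, without altering $i_1,\dots,i_l$.

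Indeed, $i_1$ is raised by a high concordant neighbour or a low discordant one, and it is lowered in the opposite cases. So $i_1$ can be moved at will in $(-K,K)$, and the claim follows by induction on $l$.

\emph{Ramps.} A \emph{ramp} is a path $i_0,\dots,i_l$ of discordant edges, $l\ge0$, along which $\by$ is strictly monotone. An increasing ramp can be \emph{stretched}: $i_l,\dots,i_1$ are pushed up in this order by their predecessors, above any bound and so that the path remains a ramp. It can also be \emph{released}: $i_0,\dots,i_{l-1}$ are pushed down in this order by their successors, to arbitrary lower values. Decreasing ramps behave symmetrically.

\emph{The cycle as a source.} Any vertex of $C$ can be brought above or below any bound, by moves within $C$ that leave $\by$ nonconstant on $C$.

To see this, first obtain a discordant edge of $C$ whose ends have different values. If there is none, some maximal concordant arc is nonconstant, and we copy a different value along it to one of its ends.

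If this is the only discordant edge of $C$, push its ends far apart, to opposite signs. The rest of $C$ is a concordant path. It carries a value close to that of either end to any vertex, and stopping short of exact copies keeps $\by$ nonconstant.

Otherwise $C$ has at least three discordant edges. Push one end of our edge to a modulus larger than all others. From there, travel repeatedly around $C$ in either fixed direction. Across a concordant edge, the next vertex copies the current one. Across a discordant edge, the next vertex holds an older, smaller modulus, and we push it to the opposite sign and to a new, arbitrarily large record modulus. We call this a \emph{wave}. By parity, each vertex changes sign from one round to the next.

\smallskip
The source and path driving let us give \emph{arbitrary values to all vertices outside $C$}, keeping $\by$ nonconstant on $C$. We treat them in order of decreasing distance from $C$, using shortest paths.

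If $C$ has just one discordant edge, we can now finish. Set the outside vertices to zero and push the ends of that edge to opposite signs. Some concordant edge of $C$ then has $0$ between its end values. Move one of its ends to $0$ and copy this value along $C$. From now on, $C$ has at least three discordant edges.

\smallskip
{\bf (B) Prescribing almost all values.}
Write $C=(c_0,\dots,c_m)$, and let $w\notin C$ be adjacent to $c_0$. Assume that $(c_{m-1},c_m)$ and $(c_m,c_0)$ are discordant; this will be arranged in part (C). We prove three claims.

\smallskip
\emph{(B1) Any prescribed values on $\V\setminus\{c_m,w\}$ can be reached, with $y_{c_m}$ positive and larger than all of them.}

Install the values outside $C$. Run a wave in the direction of increasing indices, until $y_{c_0}$ is positive and exceeds all other moduli. Choose $K<y_{c_0}$ above these moduli, and continue along $c_1,\dots,c_m$, now giving each vertex modulus exactly $K$. By parity,
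\[
y_{c_{m-1}}=-K<y_{c_m}=K<y_{c_0},\qquad y_w<y_{c_0}.
\]
Let $L$ be very large. If $(c_0,w)$ is discordant, $c_0$ pushes $w$ down to $-L$, and $c_{m-1}$ pushes $c_m$ up to $L$. If it is concordant, $c_m$ pushes $c_0$ up to $L$, $w$ copies $c_0$, and $c_{m-1}$ pushes $c_m$ up to $2L$.

In both cases $c_0$ can now be moved at will in $(-L,L)$, downwards by $c_m$ and upwards by $w$. The values of $c_1,\dots,c_{m-1}$ do not depend on $L$. We can therefore drive this path to its targets, and finally set $c_0$.

\smallskip
\emph{(B2) Let $(c_0,w)$ be discordant. Let $P$ be a discordant path from $c_0$ to a vertex $p$, possibly $p=c_0$, that avoids $c_m$. Suppose that $P$ either avoids $w$, or starts with $(c_0,w)$ and does not return to $C$. Then any prescribed values on $\V\setminus\{c_m,p\}$ can be reached, with $y_p<0$ and with $y_{c_m}$ as in (B1).}

If $P$ avoids $w$, use (B1) to install a decreasing ramp on $P$ and the prescribed values off $P\cup\{c_m,w\}$. Stretch the ramp below $-3L$. Let $c_m$ push $c_0$ down to $-2L$, and let $c_0$ push $w$ up to its prescribed value. Then release the ramp to its prescribed values.

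If $P$ starts with $(c_0,w)$, begin (B1) with decreasing values along $P$ from $w$ onwards. When $w$ is pushed to $-L$, stretch the whole ramp. After completing (B1), release the ramp from $w$ onwards to its prescribed values.

\smallskip
\emph{(B3) Suppose that $y_{c_m}>0$, that an increasing ramp $P$ avoiding $c_m$ runs from $c_0$ to $p$, and that $c_0$ has a discordant neighbour of lower value. Then $c_m$ and all of $P\setminus\{p\}$ can be set to zero, leaving $y_p>0$ and all other values unchanged.}

Stretch $P$ above $y_{c_m}+2$. The lower neighbour pushes $c_0$ to $y_{c_m}+1$, and $c_0$ pushes $c_m$ to zero. Then release $P$.

\smallskip
{\bf (C) Reaching zero.} Below, any value that can be prescribed and is not mentioned is prescribed to be zero.

\smallskip
\emph{Case 1: $C$ has a concordant edge.}
Set the outside vertices to zero, and work only with $C$ and one edge $(c_0,w)$ leaving it. We may contract all concordant edges of $C$ but one. Indeed, a concordant arc with equal values acts as a single vertex, if its members copy any one of them that moves. We can equalize these arcs while preserving the two different end values of a discordant edge, so $\by$ stays nonconstant on $C$.

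Now $m\ge3$. Orient $C$ so that its concordant edge is $(c_l,c_{l+1})$ with $l\le m/2$. Then $l\le m-2$, so part (B) applies.

\emph{1a) $(c_0,w)$ is discordant.} Apply (B2) to $P=(c_0,\dots,c_l)$, prescribing $y_{c_h}=h+1$ for $h\ne l,m$. Let $c_l$ copy $c_{l+1}$. Both $P$ and $(c_{l+1},\dots,c_m)$ are now increasing ramps. Release the second one to zero. Apply (B3) to $P$, with $w$ as the lower neighbour. Finally, $c_l$ copies $c_{l+1}$.

\emph{1b) $(c_0,w)$ is concordant and $l\ge1$.} Apply (B1) with $y_{c_h}=-h$ for $h\le l$, and let $w$ copy $c_0$, which is at zero. Apply (B3) to the trivial ramp $(c_0)$, with $c_1$ as the lower neighbour. Then $c_0$ copies $w$, the decreasing ramp $(c_1,\dots,c_l)$ is released to zero, and $c_l$ copies its concordant neighbour.

\emph{1c) $(c_0,w)$ is concordant and $l=0$.} Apply (B1) with $y_{c_1}=1$, and let $w$ copy $c_0$. Now $c_2$ pushes $c_1$ above $c_m$. Then $c_0$ copies $c_1$ and pushes $c_m$ to zero. Finally, $c_0$ copies $w$ and $c_1$ copies $c_0$.

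\smallskip
\emph{Case 2: all edges of $C$ are discordant.}
Let $H$ be the component containing $C$ in the graph of discordant edges. A \emph{port} is a vertex of $H$ incident to a concordant edge. Ports exist, because $\G$ is connected and has a concordant edge. Fix a spanning forest of $H$ in which each tree contains exactly one vertex of $C$.

\emph{2a) There are two ports on $C$.} Label them $c_0$ and $c_l$, with $1\le l\le m-1$. Their concordant edges leave $C$, which has no chord. The moves of 1b) apply verbatim.

\emph{2b) There are two ports, and one of them is outside $C$.} Let $(c_0,w)$ be the first edge of the forest path from $C$ to this one. Orient $C$ so that the other port is not in the tree of $c_m$. Join both ports to $c_0$ using the forest and the arc $c_0,\dots,c_{m-1}$. Both paths are of the kind allowed in (B2). Name the ports $p,p'$ so that $p'$ is not on the path $P$ to $p$.

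Apply (B2) to the path to $p'$, prescribing a positive increasing ramp on $P$. One of $c_1,w$ is off $P$ and has a nonpositive value, so (B3) applies to $P$. The only nonzero values left are $y_p>0$ and $y_{p'}<0$. A concordant neighbour of $p$ has a nonpositive value, so $p$ can move to zero. Then $p'$ copies a concordant neighbour.

\emph{2c) There is exactly one port $p$.} Let $q$ be a concordant neighbour of $p$; note that $q\notin H$. If $p$ has a second concordant neighbour, put $Q=(q)$. Otherwise $(p,q)$ is the only edge leaving $H$. It is then a bridge, so by b) there is another concordant edge, with both ends outside $H$. In this case let $Q$ be a shortest path from $q$ to an end $q'$ of such an edge $(q',q'')$. The path $Q$ is discordant and avoids $H$, and $q''\notin Q$.

Let $P$ be the forest path from $C$ to $p$, and call its first vertex $c_0$. We can reach a state in which $P$ and $Q$ are positive increasing ramps, $y_p=y_q$, and all other vertices except $c_m$ are at zero. If $p\ne c_0$, take $(c_0,w)$ to be the first edge of $P$, apply (B2), and let $p$ copy $q$. If $p=c_0$, take $w=q$, apply (B1), and let $q$ copy $p$.

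Apply (B3), with $c_1$ as the lower neighbour. If $p$ has a second concordant neighbour, $p$ copies it and $q$ copies $p$. Otherwise release $Q$ to zero, let $q'$ copy $q''$, and let $p$ copy $q$.

In every case we have reached $\by=0$.
\end{proof}

We can now state the first main result.

\begin{theorem}\label{thm:tv}
Let Assumption 1 hold and let $\bs\in\{-1,1\}^N$. The following are equivalent.
\begin{itemize}
\item[i)] Some piecewise continuous $\D(t)$ makes \eqref{eq:sys} reach sign consensus with pattern $\bs$.
\item[ii)] Condition (C) holds.
\item[iii)] For every $\bv^\circ$ with $\sgn\bv^\circ=\bs$ and all $0<\eta<T$, there are a $T$-periodic $\D(t)$ and a $T$-periodic solution $\bv(t)$ with the following properties: $\sgn\bv(t)=\bs$ for all $t$, $\bv(t)=\bv^\circ$ on $[\eta,T]$, and every solution satisfies
\[
\bx(t)-\rho(\bx(0))\,\bv(t)\to0
\]
exponentially, where $\rho$ is a nonzero linear functional.
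\end{itemize}
\end{theorem}

\begin{proof}
Clearly iii) implies i).

\smallskip
ii) $\Rightarrow$ iii). Apply Lemma~\ref{lem:game} to the first coordinate vector, then to the resulting image of the second, and so on. Since moves fix $\one$, we obtain a finite product of moves that maps $\R^N$ into the span of $\one$. Approximate it by Lemma~\ref{lem:pulse} within time $\eta$, and hold $\bv=\bv^\circ$ until time $T$. Repeat periodically, and define $\D$ by \eqref{eq:d}.

The transition matrix of the holding phase is bounded independently of the approximation. For a good enough approximation, the period map of \eqref{eq:y} is therefore a contraction on $\R^N/\R\one$. It also fixes $\one$, so $1$ is a simple, strictly dominant eigenvalue. Thus $\by(t)\to\rho\one$ exponentially, which gives iii).

\smallskip
i) $\Rightarrow$ ii). Let $\Omega$ be the full-measure set of initial conditions in Definition~\ref{def:sc}. We examine each way in which b) can fail.

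{\bf (A)} \emph{$\G$ is structurally balanced.} After sign changes of the coordinates, $\A$ is nonnegative. The open positive orthant is invariant and meets $\Omega$. Hence $\bs=\pm\one$, all edges are concordant, and a) holds.

{\bf (B)} \emph{$\G$ is an unbalanced cycle.} After relabelling and sign changes, the edges $(i,i+1)$ are positive and $(1,N)$ is negative. For two solutions $\bx,\tilde\bx$, the minors $\Delta_{ij}=x_i\tilde x_j-x_j\tilde x_i$ satisfy
\[
\dot\Delta_{ij}=-(d_i+d_j)\Delta_{ij}+\sum_h\big(a_{ih}\Delta_{hj}+a_{jh}\Delta_{ih}\big).
\]
In the variables $\Delta_{ij}$ with $i<j$, this system has nonnegative off-diagonal coefficients, because only the negative edge reverses the order of two indices. So these minors stay positive if they start positive.

They do start positive for $\tilde\bx(0)=[1\ 2\ \cdots\ N]^\top$ and $\bx(0)\in\Omega$ near $\one$. For $i<j<l$ we have
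\[
x_i\Delta_{jl}-x_j\Delta_{il}+x_l\Delta_{ij}=0,
\]
so the signs of $x_i,x_j,x_l$ never alternate. Hence $s_1,\dots,s_N$ changes sign at most once. Exactly one edge is then discordant, and a) holds.

{\bf (C)} \emph{The set of concordant edges is empty or a single bridge.} If $N=2$ and the only edge is concordant, a) holds. In all other cases we derive a contradiction.

Choose times $t_n\to\infty$ along which the functionals $\bx(0)\mapsto x_1(t_n)$, normalized to norm one, converge to some $\ell$. Choose a solution $\bv$ with $\ell(\bv(0))\ne0$ and $\sgn\bv(t)=\bs$ for $t\ge t^*$. For any solution $\bx$, the ratios $y_i=x_i/v_i$ satisfy $y_1(t_n)\to\rho:=\ell(\bx(0))/\ell(\bv(0))$.

By Fubini's theorem, for almost every $\bx(0)$ we have $\bx(0)-\alpha\bv(0)\in\Omega$ for almost every $\alpha\in\R$. For such $\alpha\ne\rho$ and large $n$, all entries of $\by(t_n)-\alpha\one$ have the sign of $\rho-\alpha$. Therefore
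\begin{equation}\label{eq:collapse}
\by(t_n)\to\rho\one .
\end{equation}
By linearity, this holds for every solution of \eqref{eq:y} on $[t^*,\infty)$.

Write \eqref{eq:y} as $\dot\by=G(t)\by$, so that $\tr G=-\sum_{i,j}g_{ij}$. If no edge is concordant, the determinant of the transition matrix increases, contradicting \eqref{eq:collapse}.

Now let the bridge $(p,q)$ be the only concordant edge, with $N\ge3$. Let $Y(t)$ consist of $N-1$ solutions of \eqref{eq:y}, the first being $\one$. Define $\bz(t)$ by $\bz^\top\mathbf{u}=\det[\mathbf{u}\ \ Y]$ for all $\mathbf{u}$. By \eqref{eq:collapse}, $\bz(t_n)\to0$. Liouville's formula gives
\[
\dot\bz=(\tr G)\bz-G^\top\bz .
\]
Any nonzero vector orthogonal to $\one$ can occur as $\bz(t^*)$. Choose one that is positive on $p$'s side of the bridge and negative on $q$'s side. Put $\pi_i=z_i$ on the first side and $\pi_i=-z_i$ on the second. Then
\[
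\dot\pi_i=-\Big(\sum_{h\ne i}\sum_l g_{hl}\Big)\pi_i+\sum_{j}|g_{ji}|\,\pi_j ,
\]
so all $\pi_i$ stay positive. The only positive coefficients $g_{hl}$ are $g_{pq}$ and $g_{qp}$. Hence
\[
\dot\pi_p\ge g_{qp}(\pi_q-\pi_p),\qquad \dot\pi_q\ge g_{pq}(\pi_p-\pi_q).
\]
Thus $\min\{\pi_p,\pi_q\}$ is positive and nondecreasing, contradicting $\bz(t_n)\to0$.
\end{proof}

\begin{corollary}\label{cor:clusters}
Let $\G$ satisfy Assumption 1 and be clustering balanced with $k\ge3$ clusters. Let $\bs\in\{-1,1\}^N$ be constant on each cluster. Statement iii) of Theorem~\ref{thm:tv} holds in each of the following cases:
\begin{itemize}
\item[1)] $\G$ is not a cycle and has at least two positive edges;
\item[2)] $k=3$, each cluster is connected, and $\bs\ne\pm\one$.
\end{itemize}
\end{corollary}

\begin{proof}
Positive edges are concordant, so 1) implies b). In case 2), any two clusters are adjacent by minimality of $k$. The cluster that is alone on its side is thus joined concordantly to the other two, and a) holds.
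\end{proof}

Taking $\bv^\circ$ constant on clusters gives $k$-partite consensus with prescribed nonzero ratios, except during an arbitrarily small fraction of each period. The stubbornness \eqref{eq:d} may be negative. Adding a common constant makes it positive; this damps the opinions without changing their signs or ratios.

\begin{example}
Let agents $1,2,3$ be mutual enemies, let agent $4$ be a friend of agent $1$, and let $\bs=\one$. The only concordant edge is a bridge, so no schedule achieves unanimity. Now add an agent $5$ who is a friend of agent $4$. Condition b) holds, so periodic stubbornness achieves unanimity for all edge weights. Constant stubbornness never does: for every positive $\bv$, the form \eqref{eq:form} is negative when $\by$ is the indicator vector of agent $2$.
\end{example}

\section{Constant stubbornness}\label{sec:const}

We first settle the case considered in \cite{DV2}.

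\begin{proposition}\label{prop:abs}
Let $\G$ satisfy Assumption 1 and be clustering balanced with three clusters. A vector $\bv$ that is positive on $\V_1$, zero on $\V_2$ and negative on $\V_3$ is attainable if and only if $\V_1\cup\V_3$ induces a connected subgraph and $[\A\bv]_i=0$ for all $i\in\V_2$. The existence of such a vector can therefore be decided by linear programming.
\end{proposition}

\begin{proof}
Put $U=\V_1\cup\V_3$. The equation $(\D-\A)\bv=0$ requires $[\A\bv]_i=0$ on $\V_2$, and it determines $\D$ on $U$. All edges within $U$ have $a_{ij}v_iv_j>0$. By \eqref{eq:form}, the block of $\D-\A$ on $U$ is positive semidefinite, with one kernel dimension for each component of $U$.

If $\D-\A\succeq0$, these kernel vectors, extended by zero, lie in its kernel. So attainability forces $U$ to be connected. Conversely, if $U$ is connected, the block is positive definite on the orthogonal complement of $\bv$ in $\R^U$. For large enough $d_i$, $i\in\V_2$, a Schur complement shows that $\D-\A$ is positive definite on $\bv^\perp$.
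\end{proof}

When the third cluster takes a side, polynomial inequalities appear. An \emph{elementary system} in positive variables $\xi_1,\xi_2,\dots$ is a nonempty finite list of inequalities of the forms
\begin{equation}\label{eq:elem}
\lambda(\xi)>\lambda'(\xi),\qquad \xi_p\xi_q>\xi_r\xi_t\quad(r\ne p,\ r\ne t),
\end{equation}
where $\lambda,\lambda'$ are nonzero linear forms with nonnegative coefficients. The restrictions on $r$ are harmless, since $\xi_r$ can be replaced by a new variable required to exceed it.

\begin{lemma}\label{lem:elem}
i) Every open semialgebraic cone $\mathcal K\subseteq(0,\infty)^n$ is the projection of the solution set of an elementary system onto its first $n$ variables.

ii) Solvability of elementary systems is $\exists\R$-hard, even when all coefficients are $0$ or $1$.
\end{lemma}

\begin{proof}
The inequalities \eqref{eq:elem} are homogeneous, so we normalize $\xi_1=1$. Write a polynomial inequality in positive variables as $f_+>f_-$. Here $f_+$ and $f_-$ are computed by two separate circuits that use sums, products and positive coefficients.

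For each gate of $f_+$, introduce a positive variable that is required to be smaller than the gate's operation applied to its input variables. For example, a product gate gives $\zeta'\zeta''>\zeta\xi_1$. Treat $f_-$ in the same way, with the inequalities reversed. Finally, require the first output to exceed the second. By monotonicity and continuity, the new variables can be chosen if and only if $f_+>f_-$.

For i), the slice $\xi_1=1$ of $\mathcal K$ is a finite union of sets defined by strict polynomial inequalities \cite[Thm.~2.7.2]{BCR}. It is therefore a finite intersection of sets $\{\max_h f_h>0\}$. Each of these is described by $\sum_h\mu_hf_h>0$, with new positive variables $\mu_h$.

For ii), start from strict inequalities with integer coefficients. Build the integers from $1$ by doubling and adding. Represent each real variable, and each intermediate expression, as a difference of two positive ones. This gives circuits of polynomial size. A repeated summand is avoided by passing one copy through an identity gate.
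\end{proof}

\begin{theorem}\label{thm:univ}
Consider networks that satisfy Assumption 1 and are clustering balanced with three connected clusters, where $\V_1$ is a single agent. Let $\bs$ be $-1$ on $\V_1$ and $+1$ on $\V_2\cup\V_3$.
\begin{itemize}
\item[i)] A set $\mathcal K\subseteq(0,\infty)^n$ is the projection, onto $n$ agents of $\V_3$, of the attainable profiles with pattern $\bs$ of some such network if and only if $\mathcal K$ is an open semialgebraic cone.
\item[ii)] Deciding whether some constant $\D$ gives sign consensus with pattern $\bs$ is $\exists\R$-complete, even when all edge weights are $\pm1$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:form}, the attainable profiles with pattern $\bs$ form an open semialgebraic cone, and so does each of its coordinate projections. By Lemma~\ref{lem:const}, the problem in ii) asks whether this cone is nonempty. It lies in $\exists\R$, because $\bv\neq0$ is attainable exactly when
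\[
(\D-\A)\bv=0,\qquad \D-\A+\bv\bv^\top=B^\top B+\epsilon I
\]
for some diagonal $\D$, some matrix $B$ and some $\epsilon>0$.

By Lemma~\ref{lem:elem}, it remains to turn an elementary system into a network whose attainable profiles with pattern $\bs$ project onto its solutions. Edge weights have modulus one unless stated otherwise.

{\bf (A)} \emph{Anchors and probes.} Call the agent in $\V_1$ the \emph{hub}. Every other agent is an \emph{anchor} or a \emph{probe}. All anchors are enemies of the hub, anchors in the same cluster are friends, and no probe is adjacent to the hub. Each variable $\xi_i$ is the value of an anchor in $\V_3$.

The block of $\M_{\bv}$ on the probes does not depend on the value $-T$ of the hub. If $\bv$ is attainable, this block is positive definite by Lemma~\ref{lem:form}. Conversely, suppose that it is positive definite. The diagonal entry of an anchor $i$ is $T/v_i$ plus a constant. For large $T$, the matrix $\M_{\bv}$ with the hub removed is therefore positive definite, so $\bv$ is attainable.

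We attach a separate group of probes for each inequality. The probe block is then block diagonal, and the groups can be examined one at a time.

{\bf (B)} \emph{The inequality $\lambda(\xi)>\lambda'(\xi)$.} Add an anchor of value $z$ in $\V_2$, and two probes. The first is in $\V_3$. It is an enemy of $z$ and a friend of the variables, with weights given by $\lambda$. The second is in $\V_2$. It is a friend of $z$ and an enemy of the variables, with weights given by $\lambda'$. Their diagonal entries are positive exactly when $\lambda(\xi)>z>\lambda'(\xi)$.

{\bf (C)} \emph{The inequality $\xi_p\xi_q>\xi_r\xi_t$.} Add an anchor of value $z$ in $\V_2$, and a probe in $\V_3$ that enforces $\xi_q>z$ as in (B). Add also a path of four probes $1,2,3,4$, with probe $1$ in $\V_3$ and the others in $\V_2$. Thus its first edge is negative and the other two are positive. Probe $1$ is a friend of $\xi_p$ and of $\xi_r$, probe $2$ is a friend of $z$, probe $3$ is an enemy of $\xi_r$, and probe $4$ is an enemy of $\xi_t$.

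Their block is tridiagonal, with off-diagonal entries $\pm1$ and diagonal entries
\begin{align*}
d_1&=\frac{\xi_p+\xi_r-v_2}{v_1},& d_2&=\frac{z-v_1+v_3}{v_2},\\
d_3&=\frac{v_2+v_4-\xi_r}{v_3},& d_4&=\frac{v_3-\xi_t}{v_4}.
\end{align*}
Put $\alpha=d_2-1/d_1$ and $\beta=d_3-1/d_4$. The block is positive definite if and only if
\begin{equation}\label{eq:bounds}
v_2<\xi_p+\xi_r,\qquad v_3>\xi_t,
\end{equation}
and $\alpha>0$, $\alpha\beta>1$. Under \eqref{eq:bounds} we have $1/d_4>v_4/v_3$, and hence
\[
\alpha<\alpha_0:=\frac{z+v_3}{v_2},\qquad \beta<\beta_0:=\frac{v_2-\xi_r}{v_3}.
\]
Both bounds are approached as $v_1,v_4\to0$. So suitable $v_1,v_4>0$ exist exactly when $\alpha_0\beta_0>1$, that is, when
\[
z(v_2-\xi_r)>\xi_rv_3 .
\]
This is compatible with \eqref{eq:bounds} exactly when $z\xi_p>\xi_r\xi_t$. Such a value $z<\xi_q$ exists exactly when $\xi_p\xi_q>\xi_r\xi_t$.

Every probe is joined by friendships to an anchor of its cluster. So the three clusters are connected and pairwise adjacent, and no partition has fewer parts. The construction takes polynomial time, and its weights are $\pm1$ when the coefficients are $0$ or $1$.
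\end{proof}

These networks satisfy the close friendship hypothesis of \cite{DV2}, because one cluster is a single agent. By Corollary~\ref{cor:clusters}, all of them reach the pattern $\bs$ with periodic stubbornness. The difficulty is thus caused by requiring $\D$ to be constant.

The same method applies to $k$-partite consensus, where no signs are prescribed.

\begin{theorem}\label{thm:kpart}
The following problem is $\exists\R$-complete. Given a clustering balanced network satisfying Assumption 1, with integer weights and any number of connected clusters, decide whether some attainable profile is constant and nonzero on each cluster.
\end{theorem}

\begin{proof}
Membership follows as before. For hardness, take an elementary system with coefficients $0$ or $1$.

Each cluster will consist of one anchor and some probes, each of which is a friend of the anchor with weight $1$. Clusters are labelled $+$ or $-$, and there is one \emph{hub} cluster with each label. Any two anchors are enemies, so the number of clusters is minimal. These edges have weight $-1$, except that each non-hub anchor is joined to the anchor of the oppositely labelled hub with weight $-2$.

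Let $\gamma_p$ be the value of cluster $p$. Attainability again forces the probe block to be positive definite. A probe of cluster $p$ that is joined to the anchors of clusters $q$ with weights $-b_q$ therefore imposes the test
\begin{equation}\label{eq:test}
1-\sum_q b_q\gamma_q/\gamma_p>0 .
\end{equation}

{\bf (A)} \emph{Signs.} For each cluster $p$, hubs included, let $q$ be the oppositely labelled hub. Impose $\gamma_q/\gamma_p<1$ and $\gamma_p/\gamma_q<1$ by two \emph{sign probes}. Together these tests say that $\gamma_p\gamma_q<0$. Up to a global reversal, the signs then agree with the labels.

{\bf (B)} \emph{Inequalities.} For each variable $\xi$, create two $+$ clusters with values $\xi,\overline\xi$ and two $-$ clusters with values $-\underline\xi,-\kappa$. By \eqref{eq:test}, impose
\[
\xi<\overline\xi,\qquad \kappa<\underline\xi,\qquad \kappa+\xi-2\underline\xi>0 .
\]
These tests force $\underline\xi<\xi<\overline\xi$, and they allow both bounds to be arbitrarily close to $\xi$.

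For a probe $i$, an edge of weight $-1$ to the anchor of value $-\underline\xi$ adds $\underline\xi$ to $[\A\bv]_i$. Such an edge to the anchor of value $\overline\xi$ subtracts $\overline\xi$. We can thus add any integer linear form in the variables to $[\A\bv]_i$, up to an error that is nonpositive and can be made arbitrarily small. In particular, we can cancel the contributions of neighbours in the variable clusters.

For $\lambda>\lambda'$, use one probe in a variable cluster, with $[\A\bv]_i=\lambda-\lambda'$ up to such an error. For $\xi_p\xi_q>\xi_r\xi_t$, use one probe in the cluster of $\xi_r$ and one in that of $\xi_t$, joined with weight $-1$. Arrange that their diagonal entries are $\xi_p/\xi_r$ and $\xi_q/\xi_t$, up to such errors. The probe block can then be made positive definite if and only if the elementary system is solvable.

{\bf (C)} \emph{Attainability.} Given values that make it positive definite, give the hubs the values $\pm T$. Consider \eqref{eq:form} with $y=0$ at the anchor of the $+$ hub, and write $y_-$ for the coordinate of the other hub's anchor. The edges between anchors that involve a hub contribute at least
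\[
T^2y_-^2+T\sum_i|v_i|\big(\tfrac12y_i^2-6y_-^2\big),
\]
where $i$ runs over the non-hub anchors. All edges at sign probes are concordant, and they tie these probes to anchors. The remaining edges give a form independent of $T$, which is positive definite in the remaining probes when the anchor coordinates vanish. For large $T$ the total form is therefore positive definite, and $\bv$ is attainable by Lemma~\ref{lem:form}.
\end{proof}

\begin{example}
Apply the construction of Theorem~\ref{thm:univ} to the inequalities $\xi_2>2\xi_1$ and $\xi_{h+1}\xi_1>\xi_h^2$, for $2\le h<n$. We obtain a three-cluster network with $O(n)$ agents and weights $\pm1$, on which constant stubbornness can reach the pattern $\bs$. In every such design, the asymptotic ratio of two of the opinions exceeds $2^{2^{n-2}}$.
\end{example}

\section{Conclusions}

For connected undirected networks and patterns without abstainers, the signed graph alone decides whether time-varying stubbornness can produce sign consensus. With constant stubbornness, the three-cluster problem with abstention is a linear program. The problem in which the third cluster joins a prescribed side is $\exists\R$-complete, and so is $k$-partite consensus with nonzero decisions in fixed ratios.

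Some questions remain. The periodic schedules are designed centrally, and we have not bounded the size of their pulses. In particular, we have not addressed the question in \cite{DV2} of whether agents can tune their own stubbornness in a distributed way. It would also be useful to extend Theorem~\ref{thm:tv} to patterns with abstainers and to directed networks.

\end{document}
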